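# Beyond 1 − 1/e: congestion-aware content placement in elastic cache networks with fixed routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Storage relieves congestion in a network, but it has to be paid for. Zhang and Yeh modeled this tradeoff as maximizing $A(\boldsymbol y)-B(\boldsymbol y)$, the routing cost saved minus the cache cost, over fractional caching strategies $\boldsymbol y$. When each node has a fixed next hop for each item, they obtained a $(\frac12,1)$-approximation. General submodular methods reach $(1-e^{-\beta},\beta)$, which is optimal when the objective is only an oracle. We show that the caching problem admits more. For fixed next-hop routing with general convex link and cache costs, we give a zero-error randomized $(1-e^{-\beta}+0.018\beta^3,\beta)$-approximation for every $\beta\in(0,1]$, and in particular a $(0.65,1)$-approximation. If the cache costs are linear, a deterministic algorithm achieves $(\frac57,1)$. As in the earlier result, the output is fractional and the guarantees hold up to an arbitrarily small additive error.

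## 1 Introduction

An operator who rents storage must decide both how much to rent and what to put in it. The two decisions interact through the links, because removing the traffic of one item changes the value of removing the traffic of another.

Zhang and Yeh [1] formulated this problem for arbitrary topologies and convex costs. For fixed routing, they showed that the saving $A$ is monotone DR-submodular. An algorithm of Mitra et al. [2] then returns a gain of at least $\frac12A(\boldsymbol y^*)-B(\boldsymbol y^*)$, up to a vanishing error [1, Theorem 1]. Known methods raise $\frac12$ to $1-1/e$, and submodularity alone gives nothing further. This leaves the question: *is $1-1/e$ a limit of the caching problem, or only of the method?*

We show that it is a limit of the method. In the model of [1], the routes of each item form a forest. We use the forest to space out the copies of an item, so that a request seldom passes two of them.

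Each kind of convex cost puts an obstacle in the way. Convex cache costs may make a whole copy unaffordable, so our relaxation tracks the sizes of the stored fractions. Convex link costs penalize fluctuations in traffic, so our analysis never credits a request with more than its planned hit probability.

Our contributions, all for the fractional fixed-routing problem of [1], are these:

- For linear cache costs and convex link costs, the cost model simulated in [1], we give a deterministic $(\frac57,1)$-approximation.
- For convex cache costs and convex link costs, we give a $(1-e^{-\beta}+0.018\beta^3,\beta)$-approximation for every $\beta\in(0,1]$. This main result needs no assumption on cache sizes, path lengths or curvature.
- We show that a coefficient above $19/20$ is NP-hard to obtain at $\beta=1$.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 treat linear and convex cache costs. Sections 6 and 7 give open questions and conclusions. The longer proofs are in the appendices.

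## 2 Related works

**Caching with fixed routes.** With fixed cache capacities, the ratio $1-1/e$ was obtained by Ioannidis and Yeh [3] for linear link costs and by Mahdian et al. [4] for convex queueing costs. Zhang and Yeh [1] replaced the capacities by deployment costs.

**Submodular utility minus cost.** For a monotone submodular utility and a linear cost, Sviridenko et al. [5] obtained $(1-1/e,1)$ and Feldman [6] obtained $(1-e^{-\beta},\beta)$; see also Jin et al. [7]. Bodek and Feldman [8, Theorem 1.1] proved that no polynomial-time value-oracle algorithm achieves $(1-e^{-\beta}+\varepsilon,\beta)$. Mitra et al. [2] obtained $(1-1/e-\varepsilon,1-\varepsilon)$ for a monotone DR-submodular function plus a nonnegative concave one.

The curve $(1-e^{-\beta},\beta)$, $\beta\le1$, extends to convex $B$: run continuous greedy [9] for time $\beta$ on a sublevel set of $B$, and search over the level. We therefore take this curve as the benchmark.

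**Rounding beyond $1-1/e$.** Feige and Vondrák [10] first exceeded $1-1/e$ for submodular welfare with demand queries, and Wu and Liu [11] recently reached $0.64443$. Caching on forests with linear link costs and unit capacities is such a welfare problem. With convex link costs the items' values no longer add, and elastic sizes remove the fixed supply.

We follow [10, 11] in mixing roundings with different weaknesses and in reusing resources that a first sample leaves free. Negative correlation within prescribed groups appears in scheduling [12, 13]; our groups are overlapping paths. Our spacing rule is a one-sided form of Matérn's thinning [14].

## 3 Model and problem formulation

### 3.1 Cache-enabled network

We use the fixed-routing model of [1]. The network is $(\mathcal V,\mathcal E)$, the catalog is $\mathcal C$, and item $k$ has designated servers $\mathcal S_k$. Node $v$ requests $k$ at rate $r_v(k)\ge0$. Each $i\notin\mathcal S_k$ has one next hop $j_i(k)$, and following next hops leads to a server without loops. We picture the servers at the top, so $j_i(k)$ is *above* $i$.

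A *strategy* assigns $y_i(k)\in[0,1]$ to each pair with $i\notin\mathcal S_k$. Node $i$ serves this fraction of its arriving requests and forwards the rest. Its cache size is $Y_i=\sum_k y_i(k)$.

A *segment* $p$ consists of an item $k$ and the nodes on its route from some $v$ up to some non-server $i$, both included. Its rate is $r_p=r_v(k)$ and its link is $\ell(p)=(j_i(k),i)$. Its hit probability is
$$H_p(\boldsymbol y)=1-\prod_{u\in p}(1-y_u(k)).$$
The flow on link $\ell$ is $\sum_{p:\ell(p)=\ell}r_p(1-H_p)$. Let $F^0_\ell$ be its value without caching.

### 3.2 Routing and cache deployment costs

Link $\ell$ has a cost $D_\ell$ on $[0,F_\ell^0]$, and node $i$ has a cost $B_i$ on $[0,|\mathcal C|]$. These functions are finite, continuously differentiable, nondecreasing, convex and zero at zero. The saving $g_\ell(u)=D_\ell(F^0_\ell)-D_\ell(F^0_\ell-u)$ is then nondecreasing and concave. Put
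$$\hat A(\boldsymbol z)=\sum_\ell g_\ell\Big(\sum_{p:\ell(p)=\ell}r_pz_p\Big),\qquad A(\boldsymbol y)=\hat A\big((H_p(\boldsymbol y))_p\big),\qquad B(\boldsymbol y)=\sum_iB_i(Y_i).$$

### 3.3 Problem formulation

The problem is to maximize $G=A-B$. Let $T_0=\sum_\ell D_\ell(F_\ell^0)$ and $\Lambda=T_0+\sum_iB_i(|\mathcal C|)$. Given $\eta>0$, an *$(\alpha,\beta)$-approximation* returns a strategy with
$$G(\boldsymbol y^{\rm out})\ge\alpha A(\boldsymbol y^*)-\beta B(\boldsymbol y^*)-\eta\quad\text{for every strategy }\boldsymbol y^*,$$
in time polynomial in $|\mathcal V|$, $|\mathcal C|$ and $\Lambda/\eta$. Elementary real operations, random draws, and evaluations of the costs and their derivatives count as single steps.

**Proposition 1.** *For every $\alpha>19/20$, an $(\alpha,1)$-approximation is NP-hard to obtain, even with linear link costs.*

Appendix A contains the proof. Both of our algorithms handle the link costs through the next lemma.

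**Lemma 1.** *Let $z_p\in[0,1]$. If a random strategy satisfies $\mathbb E\min\{z_p,H_p\}\ge\alpha z_p$ for all $p$, then $\mathbb EA\ge\alpha\hat A(\boldsymbol z)$.*

*Proof.* Fix a link with $Z=\sum r_pz_p>0$, the sum being over its segments. Monotonicity and concavity give $g_\ell(\sum r_pH_p)\ge\frac{g_\ell(Z)}Z\sum r_p\min\{z_p,H_p\}$. Take expectations and sum over links. ∎

## 4 Special case: linear cache costs

Suppose each $B_i$ is linear. Let $\zeta=0.7145\ldots>5/7$ be the positive root of $\zeta^2=1-e^{-\zeta}$.

First maximize the concave function $\zeta\hat A(\boldsymbol z)-B(\boldsymbol a)$ over strategies $\boldsymbol a$, to accuracy $\eta$, where $z_p=\min\{1,\sum_{i\in p}a_i(k)\}$. Give $(i,k)$ the interval $(h,h+a_i(k)]$, where $h$ is the sum of $a_u(k)$ over the non-server nodes above $i$. For $\theta\in[0,1)$, let $\boldsymbol y^\theta$ cache $k$ at $i$ exactly when this interval meets $\theta+\mathbb Z$. This is systematic sampling [15] along the routes. Return the best of $\boldsymbol a$ and the $O(|\mathcal V||\mathcal C|)$ distinct strategies $\boldsymbol y^\theta$.

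**Theorem 1.** *In the model of Section 3 with linear cache costs, this algorithm is a deterministic $(\zeta,1)$-approximation.*

Appendix B contains the proof.

## 5 General case: convex cache costs

Sampling as in Section 4 can overload a node at an arbitrarily high cost. We therefore let each unit of storage choose its own content.

### 5.1 A slot reformulation

Replace node $i$ by a chain of $|\mathcal C|$ *slots* of capacity one. Its $j$-th slot $s$ has cost
$$B_s(q)=B_i(j-1+q)-B_i(j-1),\qquad 0\le q\le1.$$
The slots form a forest for each item. A segment now contains all slots of its nodes.

An *offer* of slot $s$ is a random pair $(K_s,Q_s)$ of an item and a size. An *offer law* specifies, for each item, a *light* size in $[0,\frac12]$, a *heavy* size in $[\frac12,1]$, and their probabilities. With the remaining probability the offer is empty and $Q_s=0$. Slots at a server of $k$ never offer $k$. For a segment $p$ of item $k$, define
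$$a_s(k)=\mathbb E[Q_s;K_s=k],\qquad x_p=\sum_{s\in p}a_s(k),\qquad d_p=\sum_{s\in p}\mathbb E[\min\{Q_s,1-Q_s\};K_s=k].$$
Our relaxation, over offer laws and $\boldsymbol z$, is
$$\max\ \Phi=\alpha\hat A(\boldsymbol z)-\beta\sum_s\mathbb EB_s(Q_s)\tag{1}$$
subject to
$$0\le z_p\le\min\{1,x_p\},\qquad 4z_p\le1+3x_p-d_p\qquad\text{for all }p.\tag{2}$$
The last constraint reflects that several small fractions catch fewer requests than one whole copy.

Use as variables the probability $\pi$ of each offer and the product $\xi$ of its probability and size. All constraints are then linear, and each cost term $\pi B_s(\xi/\pi)$ is convex. Since $|\Phi|\le\Lambda$ for $\alpha,\beta\le1$, the ellipsoid method solves (1) to accuracy $\eta$ in polynomial time.

**Lemma 2.**

*(a) If the slots hold amounts $y_s(k)\geq0$ with loads $q_s=\sum_ky_s(k)\le1$, then*
$$y_i(k)=1-\prod_{s\text{ of }i}(1-y_s(k))\tag{3}$$
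*satisfies $H_p=1-\prod_{s\in p}(1-y_s(k))$ and $B(\boldsymbol y)\le\sum_sB_s(q_s)$.*

*(b) The optimum of (1) is at least $\alpha A(\boldsymbol y^*)-\beta B(\boldsymbol y^*)$ for every strategy $\boldsymbol y^*$.*

Appendix C contains the proof.

### 5.2 Randomized rounding

Set
$$\delta=\tfrac13,\qquad\mu=e^{-1/3}\approx0.716531,\qquad\rho=1-\mu,\qquad c(b)=\sum_{j=1}^3\frac{(-1)^{j-1}}{j!}\mu^j\big(b-(j-1)\delta\big)_+^j.$$
Given offer laws, let $b_s(k)$ be the probability of a heavy offer of $k$ at $s$. Let $I_s(k)=(h,h+b_s(k)]$, where $h$ is the sum of $b_{s'}(k)$ over the slots above $s$ in the forest of $k$. *Spaced rounding* has four steps.

1. Each slot independently draws its offer.
2. A heavy offer of $k$, with $b=b_s(k)$, is *marked* with probability $(1-e^{-b})/b$. A marked slot draws its *$k$-points* from a unit-rate Poisson process on $I_s(k)$, conditioned to be nonempty. Each item also has an independent unit-rate *root process* on $(-\delta,0]$, placed above all its slots.
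3. A $k$-point $u$ of $s$ is *clear* if no $k$-point of $s$, or above $s$, lies in $(u-\delta,u)$. A marked offer is *kept* exactly when it has a clear point. An unmarked heavy offer is kept with probability $(\mu b-c(b))/(b-1+e^{-b})$. A light or empty offer is kept with probability $\mu$. All coins are independent.
4. A slot whose offer is kept holds $Q_s$ of item $K_s$. Every other slot is *averaged*: it holds $a_s(k)$ of each item $k$.

**Lemma 3.** *Spaced rounding is well defined. Conditioned on its offer, each slot keeps that offer with probability $\mu$. Its expected cost is at most $\mathbb EB_s(Q_s)$.*

Fix a segment $p$ of item $k$, and drop $p$ and $k$ from the notation. With sums and products over $s\in p$, put
$$\sigma=\sum a_s^2,\qquad P=\prod(1-a_s),\qquad P^+=\prod\big(1-a_s+\tfrac3{16}a_s^2\big),$$
$$U=\prod_{s\text{ kept},\,K_s=k}(1-Q_s),\qquad W=\prod_{s\text{ averaged}}(1-a_s).$$
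Then $H=(1-U)+U(1-W)$. The next two lemmas bound these two contributions.

**Lemma 4.** *For every $\tau\in[0,\delta]$,*
$$\mathbb E[1-U]\ge\mu x-\mu^2\Big(\tfrac12(x-\tau)^2+\tau d+\tfrac29\sigma\Big).$$
*Also $\mathbb E[1-U]\ge\mu x/(1+x)$.*

Let $\nu=\mu(1-4\mu/3)\approx0.031975$, $\gamma=(\rho^2+\nu)/2\approx0.056165$ and $\psi(x)=\rho x-\gamma x^2$.

**Lemma 5.** *If $x\le3/2$, then $\mathbb E[U(1-W)]\ge P\psi(x)-1.64(P^+-P)$.*

Lemmas 3–5 are proved in Appendices D–F.

### 5.3 Algorithm with (0.65, 1) guarantee

For $\beta\in(0,1]$, put
$$\alpha=1-e^{-\beta}+0.018\beta^3,\qquad\kappa=1.9,\qquad\lambda=\frac{\beta}{\kappa+\beta}.$$

> **Algorithm 1.**
> 1. Find a feasible solution of (1) whose value $\Phi$ is within $\eta/2$ of the optimum.
> 2. Multiply the probability of every nonempty offer by $\beta$.
> 3. Using these scaled laws, apply spaced rounding with probability $\lambda$, and otherwise average every slot. Form $\boldsymbol y$ by (3).
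> 4. Return $\boldsymbol y$ if $G(\boldsymbol y)\ge\Phi-\eta/2$. Otherwise repeat Step 3.

**Lemma 6.** *One execution of Step 3 satisfies $\mathbb E\min\{z_p,H_p\}\ge\alpha z_p$ for every segment.*

Appendix G contains the proof.

**Theorem 2.** *In the fixed-routing model of Section 3, for every $\beta\in(0,1]$ and $\eta>0$, Algorithm 1 returns a fractional strategy with*
$$G(\boldsymbol y^{\rm out})\ge\big(1-e^{-\beta}+0.018\beta^3\big)A(\boldsymbol y^*)-\beta B(\boldsymbol y^*)-\eta$$
*for every strategy $\boldsymbol y^*$. Its expected running time is polynomial in $|\mathcal V|$, $|\mathcal C|$ and $\Lambda/\eta$. At $\beta=1$ the coefficient of $A(\boldsymbol y^*)$ exceeds $0.65$.*

*Proof.* The inequality follows from the stopping rule and Lemma 2(b). It remains to bound the number of repetitions.

Lemmas 1 and 6 give $\mathbb EA\ge\alpha\hat A(\boldsymbol z)$. Step 2 multiplies each $\mathbb EB_s(Q_s)$ by $\beta$. Neither branch of Step 3 increases this expected cost, by Lemma 3 and Jensen's inequality. Lemma 2(a) now gives $\mathbb EG\ge\Phi$.

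We have $G\le T_0$, and $\Phi\ge-\eta/2$ because empty offers are feasible. Markov's inequality for $T_0-G$ shows that each trial succeeds with probability at least $\eta/(2T_0+2\eta)$. Each trial takes polynomial expected time. ∎

### 5.4 Intuitive interpretation

Take $\beta=1$. Averaging every slot turns a planned hit probability $z$ into at least $1-e^{-z}$. This loses little for small $z$, and the ratio falls to $1-1/e$ only at $z=1$.

Spaced rounding is strong in that case. It releases copies that closely follow another copy, and spreads the freed storage over all items. For many rare offers of size one and total mass one, Lemmas 4 and 5 give about $\mu-\frac29\mu^2+\psi(1)/e\approx0.686$. Algorithm 1 mixes the two roundings so that every segment receives at least $0.65z$ in the sense of Lemma 1.

## 6 Future directions

**The exact threshold.** At $\beta=1$, a gap remains between $0.65$ and the hardness bound $0.95$. We do not claim that either is tight.

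**Distributed and dynamic operation.** Our algorithms are centralized and need one next hop per node and item. They give no guarantee for the dynamic-routing problem of [1].

## 7 Conclusion

For fractional caching with fixed next-hop routing and convex link and cache costs, we improved the guarantee $(\frac12,1)$ to $(0.65,1)$. The algorithm exceeds the optimal oracle curve $(1-e^{-\beta},\beta)$ at every $\beta\in(0,1]$. Linear cache costs allow $(\frac57,1)$.

## A Proof of Proposition 1

We adapt the variable gadget of [17]. Consider $m$ equations modulo two, each in three variables. For every $\varepsilon>0$, it is NP-hard to distinguish whether the maximum number $m^*$ of simultaneously satisfiable equations is at least $(1-\varepsilon)m$ or at most $(\frac12+\varepsilon)m$ [16]. Encode each equation by its four clauses. Each of its six literals occurs twice, and an assignment violating the equation satisfies exactly three clauses.

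The items are the literals. The nodes are the variables, the clauses and one server. Each clause requests its three literals at unit rate, through the corresponding variable nodes. Links from the server have cost $D(F)=F$, and the others are free. Let $B_i(Y)=M(Y-1)_+^2$.

Since $A$ is monotone and affine in each node's vector, its maximum subject to all $Y_i\le1$ is attained with one item per node. Each variable node then caches one of its literals, which we call false. These nodes save $6m$ in total. A clause node can save one more unit exactly when it contains a true literal. The maximum is therefore $9m+m^*$.

Reducing a cache from $1+u$ to $1$ loses at most $12mu-Mu^2\le36m^2/M$ in $G$. With $M=36m^2|\mathcal V|$, we get $\max G\le9m+m^*+1$. For small $\varepsilon$ and large $m$, an $(\alpha,1)$-approximation with $\alpha>19/20$ and $\eta=1$ separates the two cases. ∎

## B Proof of Theorem 1

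Since $H_p(\boldsymbol y^*)\le\min\{1,\sum_{i\in p}y_i^*(k)\}$, the concave program has optimum at least $\zeta A(\boldsymbol y^*)-B(\boldsymbol y^*)$.

For uniform $\theta$ we have $\mathbb E\boldsymbol y^\theta=\boldsymbol a$, so $\mathbb EB(\boldsymbol y^\theta)=B(\boldsymbol a)$. The intervals of a segment are consecutive. Hence $H_p(\boldsymbol y^\theta)$ is one with probability $z_p$ and zero otherwise, and $\mathbb E\min\{z_p,H_p(\boldsymbol y^\theta)\}=z_p^2$. Also $\min\{z_p,H_p(\boldsymbol a)\}\ge1-e^{-z_p}$.

The function $f(z)=(1-e^{-z})/z=\int_0^1e^{-zt}dt$ is convex and decreasing. Choose $\omega\in(0,1)$ with $(1-\omega)f'(\zeta)+\omega=0$. Then $(1-\omega)f(z)+\omega z$ has its minimum at $\zeta$, where it equals $\zeta$.

Pick $\boldsymbol y^\theta$ with probability $\omega$ and $\boldsymbol a$ otherwise. Lemma 1 gives $\mathbb EG\ge\zeta\hat A(\boldsymbol z)-B(\boldsymbol a)$, and the best candidate is at least this good. ∎

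## C Proof of Lemma 2

(a) The formula for $H_p$ is immediate. Let $q_1,q_2,\dots$ be the loads at node $i$, so that $Y_i\le\sum q_j$. As $q_1+\dots+q_{j-1}\le j-1$, convexity bounds the increase of $B_i$ on adding $q_j$ by the cost of slot $j$. Sum these increases.

(b) We first show that for $q_j\in[0,1]$,
$$1-\prod_j(1-q_j)\le\tfrac14+\sum_j\chi(q_j),\qquad\chi(q)=\frac{3q-\min\{q,1-q\}}4=\frac{q+(q-\frac12)_+}2.\tag{4}$$
Let $R$ be the product before a factor $1-q$ is included. By telescoping, it suffices that
$$Rq-\chi(q)\le\tfrac12(R-\tfrac12)_+-\tfrac12\big(R(1-q)-\tfrac12\big)_+.$$
If $R\le\frac12$, the left side is nonpositive and the right side is zero. If $R(1-q)\ge\frac12$, the right side is $Rq/2\ge q(R-\frac12)$. Otherwise the left side minus the right side is $(q-\frac12)(R-\frac12)-\frac12(q-\frac12)_+\le0$. This proves (4).

Every vertex of $\{\boldsymbol u\in[0,1]^{\mathcal C}:\sum_ku_k=Y_i^*\}$ has at most one fractional coordinate. Independently at each node, draw a vertex with mean $\boldsymbol y_i^*$. Put its nonzero coordinates into the first slots, largest first. The slot costs sum to exactly $B(\boldsymbol y^*)$.

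By independence across nodes, segment $p$ has expected hit probability $z_p=H_p(\boldsymbol y^*)$. The union bound and (4) show that this $z_p$ satisfies (2) for the marginal laws of the slots.

Finally, for each slot and item, replace the sizes below $\frac12$ by their conditional mean, and do the same for the other sizes. This preserves $x_p$ and $d_p$. By Jensen's inequality it does not raise the cost. ∎

## D Proof of Lemma 3

Slot $s$ has $k$-points with probability $1-e^{-b_s(k)}$. For fixed $k$, the point sets of the slots are therefore independent Poisson processes. Along a route they join the root process to form one unit-rate Poisson process.

The clear points consequently have $j$-point density $\mu^j$ when all gaps are at least $\delta$, and zero otherwise. An interval of length $b\le1$ almost surely contains at most three of them. By inclusion–exclusion, it contains at least one with probability $c(b)$. Bonferroni's inequalities give
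$$\mu b-\tfrac12\mu^2(b-\delta)_+^2\le c(b)\le\mu b.\tag{5}$$
Since $(b-\delta)_+\le2b/3$, we have $0\le\mu b-c(b)\le b^2/3\le b-1+e^{-b}$. So the coin in Step 3 is valid.

An unmarked heavy offer of $k$ occurs with probability $b-1+e^{-b}$. A heavy offer of $k$ is thus made and kept with probability $c(b)+(\mu b-c(b))=\mu b$. The expected cost is $\mu\,\mathbb EB_s(Q_s)+\rho B_s(\mathbb EQ_s)\le\mathbb EB_s(Q_s)$. ∎

## E Proof of Lemma 4

Write $a_s=q_sb_s+l_s$, where $q_s$ is the heavy size and $l_s$ is the contribution of the light offer. The intervals $I_s$ tile an interval $I$. Define $h=q_s$ on $I_s$, and put $x_H=\int_Ih$ and $x_L=\sum l_s$. Then $x=x_H+x_L$ and $d=x_L+\int_I(1-h)$. Write $s<s'$ when $s$ is above $s'$.

Let $X_s^H=q_s\mathbb 1\{I_s\text{ has a clear point}\}$. Let $X_s^L$ be the size of a kept light offer of $k$ at $s$, or zero if there is none. With $X_s=X_s^H+X_s^L$,
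$$1-U\ge\sum_sX_s-\sum_{s<s'}X_sX_{s'}.$$
By (5), $\mathbb EX_s\ge\mu a_s-\frac12\mu^2q_s(b_s-\delta)_+^2$.

*Two heavy offers.* Let $\Gamma=\iint_{v-u\ge\delta}h(u)h(v)\,du\,dv$, over $I^2$. Counting pairs of clear points in distinct slots gives
$$\sum_{s<s'}\mathbb EX_s^HX_{s'}^H\le\mu^2\Big(\Gamma-\tfrac12\sum_sq_s^2(b_s-\delta)_+^2\Big).$$
Since $0\le h\le1$, we have $h(u)h(v)\ge h(u)-(1-h(v))$. Therefore
$$\iint_{0<v-u<\tau}h(u)h(v)\,du\,dv\ge\tau x_H-\tfrac12\tau^2-\tau\int_I(1-h)=\tau(x-d)-\tfrac12\tau^2.$$
Hence $\Gamma\le\frac12x_H^2-\tau(x-d)+\frac12\tau^2$.

*At least one light offer.* For $s<s'$, independence gives $\mathbb EX_sX_{s'}^L\le\mu^2a_sl_{s'}$.

A light offer at $s$ empties $I_s$. This changes the density of clear points below $s$ only within distance $\delta$ of $I_s$, and by a factor of at most $e^{\min\{b_s,\delta\}}$. Moreover,
$$\delta(e^{\min\{b_s,\delta\}}-1)\le(e^\delta-1)b_s\le q_sb_s.$$
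So $\sum_{s'>s}\mathbb EX_s^LX_{s'}^H\le\mu^2l_s\sum_{s'\ge s}q_{s'}b_{s'}$. All pairs with a light offer thus contribute at most $\mu^2(x_Hx_L+\frac12x_L^2)$.

Adding the estimates yields
$$\mathbb E[1-U]\ge\mu x-\mu^2\Big(\tfrac12(x-\tau)^2+\tau d+\tfrac12\sum_sq_s(1-q_s)(b_s-\delta)_+^2\Big).$$
The first claim follows from $1-q_s\le q_s$ and $(b_s-\delta)_+\le2b_s/3$.

For the second claim, give each offer an independent coin with success probability $Q_s$. Let $N$ count the kept offers of $k$ on $p$ whose coin succeeds. Then $\mathbb E[1-U]=\Pr(N>0)$ and $\mathbb EN=\mu x$.

For $s<s'$, whether $s$ is counted is independent of the offer and coin of $s'$. Both are therefore counted with probability at most $\mu a_sa_{s'}$, so $\mathbb EN^2\le\mu x+\mu x^2$. Now use $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. ∎

## F Proof of Lemma 5

Assume all $a_s<1$, since otherwise $P=0$ and the claim is trivial. Let $\omega_s$ comprise the offer, points and coins of slot $s$. These blocks and the root processes are independent.

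Let $M_s$ indicate that $s$ is averaged and that its offer is not a heavy offer of $k$. Put
$$u_s=1-Q_s\mathbb 1\{K_s=k\},\qquad f_s=u_s(1-a_sM_s).$$
We have $U\ge\prod u_s$ and $W\le\prod(1-a_sM_s)$, so
$$\mathbb E[U(1-W)]\ge P-\mathbb E\prod_{s\in p}f_s.\tag{6}$$

**Decoupling.** Let $R_s$ and $\bar f_s$ be the expectations of $u_sM_s$ and $f_s$ over $\omega_s$ alone. Thus $\bar f_s=1-a_s-a_sR_s$. We claim that
$$\mathbb E\prod f_s\le\mathbb E\prod\bar f_s.\tag{7}$$
Replace the factors one at a time. When replacing $f_s$, condition on everything except $\omega_s$. Let $Z\ge0$ be the product of the other factors, whether already replaced or not.

This product depends on $\omega_s$ only through points of items other than $k$. Such points can only destroy clear points elsewhere. So $Z\le Z_0$, where $Z_0$ is the value of $Z$ when $s$ has no such points. If $Z<Z_0$, then $K_s\ne k$, and therefore $f_s\ge1-a_s\ge\bar f_s$. Consequently
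$$\mathbb E_{\omega_s}[(f_s-\bar f_s)Z]=\mathbb E_{\omega_s}[(f_s-\bar f_s)(Z-Z_0)]\le0.$$
This proves (7).

**Mean of $R_s$.** In the notation of Appendix E, Lemma 3 gives $\mathbb ER_s=\rho(1-b_s-l_s)$. As $a_s\le b_s+l_s\le2a_s$,
$$\rho(1-2a_s)\le\mathbb ER_s\le\rho(1-a_s).\tag{8}$$

**Variance of $R_s$.** For $k'\ne k$, let $J_{k'}$ be the probability over $\omega_s$ that $s$ has a clear $k'$-point. Then $R_s$ is a constant minus $\sum_{k'\ne k}J_{k'}$. With $b=b_s(k')$, the variable $J_{k'}$ lies in $[0,1-e^{-b}]$ and has mean $c(b)$. By (5),
$$\operatorname{Var}J_{k'}\le c(b)\big(1-e^{-b}-c(b)\big)\le\mu b\Big[1-e^{-b}-\mu b+\tfrac12\mu^2(b-\delta)_+^2\Big].$$
The bracket increases on $[0,\delta]$. On $[\delta,1]$ its derivative is convex, vanishes at $\delta$, and equals $\mu^3-\mu+\frac23\mu^2<0$ at $1$. Its maximum is thus $1-4\mu/3$, and $\operatorname{Var}J_{k'}\le\nu b$.

Distinct $J_{k'}$ and $J_{k''}$ have nonpositive covariance. This is an instance of negative association [18], and we give the argument. Reveal the independent blocks in turn; each carries points of at most one item. At each step, the conditional mean of $J_{k'}$ equals a quantity fixed by the past, minus a nonnegative term that vanishes unless the new block has $k'$-points. The terms for $k'$ and $k''$ have product zero. So the two martingale increments have nonpositive covariance, and we sum over the steps. It follows that
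$$\operatorname{Var}R_s\le\nu\sum_{k'\ne k}b_s(k')\le\nu(1-a_s).\tag{9}$$

**Combining the bounds.** Put $R=\sum a_sR_s/(1-a_s)\ge0$ and $S=\sum a_s^2/(1-a_s)$. By (8), $\rho(x-S)\le\mathbb ER\le\rho x$. By (9) and Cauchy–Schwarz, $\operatorname{Var}R\le\nu x(x+S)$. Since $\prod\bar f_s\le Pe^{-R}$, inequalities (6) and (7) give
$$\mathbb E[U(1-W)]\ge P\,\mathbb E\big[R-\tfrac12R^2\big]\ge P\psi(x)-\big(\rho+\tfrac12\nu x\big)PS.$$
Finally, $P^+-P\ge\frac3{16}PS$ and $\frac{16}3(\rho+\frac34\nu)<1.64$. ∎

## G Proof of Lemma 6

Here $x,d,z$ denote the values in (2), while $a_s,\sigma,P,P^+$ refer to the scaled laws. Lemmas 4 and 5 thus apply with $\beta x$ and $\beta d$. Assume $z>0$.

**Reductions.** Draw independent offers from the unscaled laws and keep them all. Their expected hit probability is at least $1-P$, and it satisfies (2) by (4) and the union bound. Since $\min\{z,H\}/z$ is nonincreasing in $z$, we may assume $z\ge1-P$.

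Averaging all slots then gives $\min\{z,H\}=1-P$. Under spaced rounding, $1-W\le1-P\le z$. Concavity of $\min\{z,\cdot\}$ gives $\min\{z,H\}\ge z(1-U)+U(1-W)$. Put $\kappa'=\kappa/\beta$ and $\Theta=(\kappa'+1)\alpha$. After dividing by $\lambda$, it suffices to prove
$$\Delta:=\kappa'(1-P)+\mathbb E[U(1-W)]+z\big(\mathbb E[1-U]-\Theta\big)\ge0.$$

We shall use the estimate
$$\begin{aligned}\kappa'(1-e^{-3\beta/2})+0.6\mu\beta-\Theta&=\kappa\int_1^{3/2}e^{-\beta t}dt-(1-e^{-\beta}-0.6\mu\beta)-0.018(\kappa+\beta)\beta^2\\&\ge0.275-0.208-0.053>0.\end{aligned}\tag{10}$$
The middle term was bounded by $1-e^{-\beta}-t\beta\le1-t+t\ln t$ with $t=0.6\mu$.

**Case $x\ge3/2$.** Lemma 4 gives $\mathbb E[1-U]\ge\mu\beta x/(1+\beta x)\ge0.6\mu\beta$. Also $P\le e^{-3\beta/2}$ and $z\le1$, so (10) implies $\Delta\ge0$.

**Eliminating $\sigma$ and $z$ when $x\le3/2$.** Suppose numbers $u_j\in[0,1)$ have sum $X\in(0,2]$ and sum of squares $\Sigma$. Jensen's inequality gives $\sum u_j^{n+1}\ge\Sigma^n/X^{n-1}$. Hence
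$$-\ln\prod_j(1-u_j)-X\ge\sum_{n\ge1}\frac{\Sigma^n}{(n+1)2^{n-1}}\ge-\ln(1-\Sigma/2).$$
Apply this to $P^+=\prod(1-\frac34a_s)(1-\frac14a_s)$ to get $P^+\le e^{-\beta x}(1-\frac5{16}\sigma)$.

Let $w=\min\{1,x\}$ and $\psi_0=\psi(\beta w)$. As $\psi$ increases on $[0,\frac32]$, we have $0\le\psi_0\le\psi(\beta x)$ and $\kappa'-\psi_0\ge1.672>1.64$. Lemma 5 gives
$$\begin{aligned}\kappa'(1-P)+\mathbb E[U(1-W)]&\ge\kappa'-(\kappa'-\psi_0)P^+\\&\ge\kappa'-(\kappa'-\psi_0)e^{-\beta x}+0.116\,\sigma,\end{aligned}$$
because $1.672\cdot\frac5{16}e^{-3/2}>0.116$. The last term covers the loss $\frac29\mu^2\sigma\le0.115\sigma$ in Lemma 4. Using that lemma with $\tau=\beta/3$, and $d\le1+3x-4z$, we obtain
$$\Delta\ge\kappa'-(\kappa'-\psi_0)e^{-\beta x}+z\big(L(x,z)-\Theta\big),\tag{11}$$
$$L(x,z)=\mu\beta x-\mu^2\beta^2\Big(\tfrac12(x-\tfrac13)^2+\tfrac13(1+3x-4z)\Big).$$
For $0\le z\le w$, the derivative of the right side of (11) in $z$ is at most $(\frac32\mu+\frac43\mu^2)\beta-\Theta\le1.76\beta-\Theta$. This is negative, since $\Theta\ge(\kappa+\beta)(1-1/e)\ge1.83\beta$. It therefore suffices to treat $z=w$.

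**Case $x\le1$.** Put $z=x=1-u$ and $m_j(\beta)=\int_0^1t^je^{-\beta t}dt$. The right side of (11), divided by $x$, is
$$\kappa\int_0^1e^{-\beta t}e^{\beta tu}dt+\beta e^{-\beta}e^{\beta u}(\rho-\gamma\beta+\gamma\beta u)+\mu\beta(1-u)-\mu^2\beta^2\Big(\frac29-\frac u3+\frac{u^2}2\Big)-\Theta.$$
Use $e^t\ge1+t+t^2/2$ for $t\ge0$, together with $\beta\le1$. The expression is then at least $C_0+C_1u+C_2u^2$, where
$$\begin{aligned}C_0&=e^{-\beta}(1+\psi(\beta))-1+\mu\beta-\tfrac29\mu^2\beta^2-0.018(\kappa+\beta)\beta^2,\\C_1&=\beta\big[\kappa m_1(\beta)-\mu+\beta(\rho/e+\mu^2/3)\big],\\C_2&=\tfrac12\beta^2\big[\kappa m_2(\beta)-\mu^2+\beta(\rho+\gamma)/e\big].\end{aligned}$$
Convexity gives $m_j(\beta)\ge m_j(1)+(1-\beta)m_{j+1}(1)$. Here $m_1(1)=1-2/e$, $m_2(1)=2-5/e$ and $m_3(1)=6-16/e$. Both brackets therefore have lower bounds affine in $\beta$.

At $\beta=0$ and $\beta=1$, the bound for the first bracket exceeds $0.09$ and $0.06$, and the bound for the second exceeds $0$ and $-0.09$. So $C_1\ge0.06\beta$ and $C_2\ge-0.045\beta^2$. Hence $C_1u+C_2u^2\ge0$.

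For $C_0$, the integral form of Taylor's remainder gives
$$e^{-\beta}\ge1-\beta+\tfrac12\beta^2-\tfrac16\beta^3+(e^{-1}-\tfrac13)\beta^4.$$
Multiplying out and rounding coefficients down,
$$\begin{aligned}C_0/\beta^2&\ge0.012+0.013\beta-0.041\beta^2+0.019\beta^3-0.002\beta^4\\&\ge\beta(0.025-0.043\beta+0.019\beta^2)>0,\end{aligned}$$
since the last quadratic has negative discriminant.

**Case $1\le x\le3/2$.** Now $z=1$ and $\psi_0=\psi(\beta)$, so the right side of (11) is concave in $x$. At $x=1$ it equals $C_0>0$. At $x=\frac32$ it is positive by (10), because
$$L(\tfrac32,1)=\tfrac32\mu\beta-\tfrac{85}{72}\mu^2\beta^2\ge0.6\mu\beta.$$
It is therefore positive on the whole interval. ∎
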